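# A SHORT PROOF OF THE LOCAL QUADRATIC CONVERGENCE OF THE BLOCK RAYLEIGH QUOTIENT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattebert's block Rayleigh Quotient Iteration computes the $p$ lowest eigenpairs of $Au=\lambda Bu$. We give a short, self-contained proof of its local quadratic convergence when $B$ is positive definite, $B^{-1}A$ is symmetric, $\lambda_p<\lambda_{p+1}$, and the correction equations are solved exactly. The proof rests on five elementary inequalities for a single corrected vector. Its constants are explicit and depend on the eigenvalues only through $\lambda_{p+1}-\lambda_p$ and the width of the spectrum.

**Key words.** Subspace iteration, Rayleigh Quotient Iteration, Rayleigh-Ritz procedure, clustered eigenvalues.

**AMS subject classifications.** 65F15.

## 1. Introduction.

Electronic structure calculations, among other applications, call for the lowest eigenpairs of a large problem
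$$Au=\lambda Bu,$$
whose eigenvalues may be multiple or very close. The Block Rayleigh Quotient Iteration (BRQI) of Fattebert [6] was designed for this situation. It corrects each Ritz vector by a step of shifted inverse iteration, from which the Ritz vectors with nearby Ritz values are projected out.

For $B=I$, the method lies between two well-studied iterations. Projecting out only the vector being corrected leads to the Grassmann-Rayleigh quotient iteration [1]. Projecting out all the Ritz vectors leads to a block Newton method [2, 9]. A sketched block Jacobi-Davidson method of the latter type was recently analyzed in [5].

For BRQI itself, the only convergence proof known to us is that of [6, Theorem 4.9]. It associates a cluster of exact eigenvalues with each group of Ritz values and shows that the two have the same size. It then compares the corresponding subspaces by a theorem of Knyazev [8], and establishes a coercivity estimate for the projected operator.

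In this article we prove that theorem, under the general assumptions below, without any of these steps. The correction equation forces a corrected vector to be close to the target subspace, hence to the trial subspace, hence to the span of the Ritz vectors projected out. The correction is therefore small, and a second use of the first estimate gives the quadratic bound. Unique solvability follows from the same inequalities. The separation conditions [6, (4.6)–(4.8)] are not needed.

The individual estimates are of classical type. Lemma 3.1 is a known bound for Ritz values (see [3] and its references). Inequality (4.2) is the $\sin\theta$ argument of Davis and Kahan [4], which [6] applies to each cluster. Inequality (4.4) uses the computation behind Saad's bound for Ritz vectors [11, Chapter 4] (see also [8]), and (4.5) is the argument of Céa's lemma. The final passage from vectors to their span follows [6, Appendix B.4]. The simplification comes from applying Saad's computation to the corrected vector instead of an eigenvector. Apart from the spectral theorem, the only result we quote is the Courant-Fischer theorem.

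Section 2 recalls the algorithm and Section 3 bounds the Ritz values. The convergence theorem is proved in Section 4. Section 5 contains two complements, and the Appendix proves the symmetry of the distance between subspaces.

**Notations and general assumptions.** We write $(x,y)$ for the Euclidean scalar product of $R^N$, and $\|\cdot\|$ for the Euclidean and spectral norms. The matrices $A$ and $B$ are real and of order $N$. We assume that:

- there is $b>0$ with $(x,Bx)\ge b\|x\|^2$ for all $x$ ($B$ need not be symmetric);
- $S=B^{-1}A$ is symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_p<\lambda_{p+1}\le\dots\le\lambda_N$.

Let $e_1,\dots,e_N$ be corresponding orthonormal eigenvectors of $S$, and let $\Pi$ be the orthogonal projector onto $\mathcal E_0=\mathrm{Span}\{e_1,\dots,e_p\}$. We put
$$g=\lambda_{p+1}-\lambda_p,\qquad L=\lambda_N-\lambda_1\ge g,\qquad K=\|B\|/b\ge1 .$$
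For a vector $x$ and subspaces $\mathcal V,\mathcal W$, the distances are
$$\delta(x,\mathcal W)=\min_{w\in\mathcal W}\|x-w\|,\qquad \delta(\mathcal V,\mathcal W)=\max_{v\in\mathcal V,\ \|v\|=1}\delta(v,\mathcal W).$$

## 2. The Block Rayleigh Quotient Iteration method.

Let $\tilde\delta>0$ be fixed. The following is Algorithm 4.8 of [6], where $\tilde\delta$ is subject to further conditions.

**ALGORITHM 2.1 (BRQI).** *Start from a subspace $\mathcal W^0$ of dimension $p$. For $k=0,1,2,\dots$, set $\mathcal W=\mathcal W^k$ and perform these steps.*

1. *Compute the Ritz values $\theta_1\le\dots\le\theta_p$ and orthonormal Ritz vectors $u_1,\dots,u_p$ of $S$ in $\mathcal W$. With $P$ the orthogonal projector onto $\mathcal W$, they satisfy*
$$u_i\in\mathcal W,\qquad PSu_i=\theta_iu_i. \tag{2.1}$$
2. *For each $j$, let $J_j=\{i:|\theta_i-\theta_j|\le\tilde\delta\}$ and $\mathcal W_j=\mathrm{Span}\{u_i:i\in J_j\}$. Let $Q_j$ be the orthogonal projector onto $(B\mathcal W_j)^\perp$.*
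3. *For each $j$, find $z_j\in(B\mathcal W_j)^\perp$ such that*
$$Q_j(A-\theta_jB)(u_j+z_j)=0. \tag{2.2}$$
4. *Put $\mathcal W^{k+1}=\mathrm{Span}\{u_1+z_1,\dots,u_p+z_p\}$.*

The kernel of $Q_j$ is $B\mathcal W_j$, and $A-\theta_jB=B(S-\theta_jI)$. Hence, for every $x$,
$$Q_j(A-\theta_jB)x=0\iff (S-\theta_jI)x\in\mathcal W_j. \tag{2.3}$$

When the systems (2.2) are uniquely solvable, Ritz vectors with the same Ritz value are corrected by the same linear map. Thus $\mathcal W^{k+1}$ does not depend on the choice made in Step 1.

## 3. A property of the Ritz values.

In this section and in §4.1, $\mathcal W$ is a subspace of dimension $p$, and we keep the notation of Algorithm 2.1. By Lemma A.1 we may write
$$\epsilon=\delta(\mathcal E_0,\mathcal W)=\delta(\mathcal W,\mathcal E_0).$$

**LEMMA 3.1.** *For $j=1,\dots,p$, we have $\lambda_j\le\theta_j\le\lambda_j+L\epsilon^2$.*

*Proof.* The Courant-Fischer theorem [10] states that
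$$\lambda_j=\min_{\dim\mathcal V=j}\ \max_{v\in\mathcal V,\ \|v\|=1}(v,Sv),$$
and that $\theta_j$ is the same minimum restricted to $\mathcal V\subset\mathcal W$. This gives $\lambda_j\le\theta_j$.

The vectors of $\mathcal W$ orthogonal to $e_{j+1},\dots,e_p$ form a subspace of dimension at least $j$. A unit vector $v$ of this subspace has $\Pi v\in\mathrm{Span}\{e_1,\dots,e_j\}$ and $s=\|v-\Pi v\|\le\epsilon$. Therefore
$$(v,Sv)\le\lambda_j(1-s^2)+\lambda_Ns^2\le\lambda_j+L\epsilon^2,$$
which gives the upper bound. □

Since $\theta_j=(u_j,Su_j)\in[\lambda_1,\lambda_N]$, we also have $\|S-\theta_jI\|\le L$.

## 4. Properties of the algorithm.

We define the constants
$$C=\frac{3KL}{g}\Big(1+\frac L{\tilde\delta}\Big),\qquad \varrho=\frac{8\sqrt p\,CL}{g},\qquad \epsilon_0=\frac1{2\varrho}. \tag{4.1}$$

### 4.1. The corrected vectors.

**ASSUMPTION 4.1.** $\epsilon<\epsilon_0$.

As $C\ge1$ and $L\ge g$, this assumption implies $L\epsilon^2\le g/2$ and $\sqrt p\,C\epsilon\le1/4$.

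**LEMMA 4.2.** *Let Assumption 4.1 hold, fix $j$, and put $T=S-\theta_jI$. Let $x=u+z$, where $u\in\{0,u_j\}$ and $z\in(B\mathcal W_j)^\perp$. If $Tx\in\mathcal W_j$, then*
$$\delta(x,\mathcal E_0)\le(2\epsilon/g)\,\|Tx\|, \tag{4.2}$$
$$\delta(x,\mathcal W)\le\delta(x,\mathcal E_0)+\epsilon\|x\|, \tag{4.3}$$
$$\delta(x,\mathcal W_j)\le(1+L/\tilde\delta)\,\delta(x,\mathcal W), \tag{4.4}$$
$$\|z\|\le K\,\delta(x,\mathcal W_j), \tag{4.5}$$
$$\|Tx\|\le L\|z\|. \tag{4.6}$$

*Proof.* By Lemma 3.1, the eigenvalues of $T$ on $\mathcal E_0^\perp$ are at least $g-L\epsilon^2\ge g/2$. Since $T$ commutes with $\Pi$ and $Tx\in\mathcal W$,
$$\tfrac g2\|(I-\Pi)x\|\le\|T(I-\Pi)x\|=\delta(Tx,\mathcal E_0)\le\epsilon\|Tx\|,$$
which is (4.2).

Inequality (4.3) follows from $\delta(x,\mathcal W)\le\|x-\Pi x\|+\delta(\Pi x,\mathcal W)$.

For (4.4), write $x=\sum_{i=1}^pc_iu_i+y$ with $y\perp\mathcal W$, so that $\|y\|=\delta(x,\mathcal W)$. For $i\notin J_j$ we have $u_i\perp\mathcal W_j$, and (2.1) gives
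$$0=(u_i,Tx)=(\theta_i-\theta_j)c_i+(u_i,Ty).$$
By Bessel's inequality, $\tilde\delta^{\,2}\sum_{i\notin J_j}c_i^2\le\|Ty\|^2\le L^2\|y\|^2$. Since $\delta(x,\mathcal W_j)^2=\|y\|^2+\sum_{i\notin J_j}c_i^2$, we obtain (4.4).

For every $v\in\mathcal W_j$ we have $(z,Bv)=0$, so
$$b\|z\|^2\le(z,Bz)=(z,B(z-v))\le\|B\|\,\|z\|\,\|z-v\|.$$
Thus $\|z\|\le K\delta(z,\mathcal W_j)$. This is (4.5), because $x-z\in\mathcal W_j$.

Finally, $PTu=0$ by (2.1). Hence $Tx=PTx=PTz$, which gives (4.6). □

**PROPOSITION 4.3.** *Under Assumption 4.1, each equation (2.2) has a unique solution $z_j\in(B\mathcal W_j)^\perp$, and*
$$\|z_j\|\le2C\epsilon,\qquad \delta(u_j+z_j,\mathcal E_0)\le\frac{4CL}{g}\,\epsilon^2 .$$

*Proof.* For $x=u+z$ as in Lemma 4.2, we chain (4.2)–(4.5), using $\|T\|\le L$ and $2L/g+1\le3L/g$. This yields
$$\|z\|\le C\epsilon\|x\|,\qquad\text{where } C\epsilon\le\tfrac12. \tag{4.7}$$

For $u=0$, (4.7) forces $z=0$. By (2.3), the map $z\mapsto Q_j(A-\theta_jB)z$ from $(B\mathcal W_j)^\perp$ into itself is therefore injective, hence bijective. So (2.2) has a unique solution.

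For $u=u_j$ and $z=z_j$, (4.7) gives $\|z_j\|\le C\epsilon(1+\|z_j\|)$, whence $\|z_j\|\le2C\epsilon$. By (4.2) and (4.6),
$$\delta(u_j+z_j,\mathcal E_0)\le\frac{2\epsilon}{g}\,L\|z_j\|\le\frac{4CL}{g}\,\epsilon^2. \qquad\square$$

### 4.2. A convergence theorem.

**THEOREM 4.4.** *Suppose that the general assumptions of Section 1 hold. Let $\tilde\delta>0$, and let $\varrho$ and $\epsilon_0$ be given by (4.1). If $\dim\mathcal W^0=p$ and $\delta(\mathcal E_0,\mathcal W^0)<\epsilon_0$, then Algorithm 2.1 is well defined. For every $k\ge0$,*
$$\dim\mathcal W^k=p, \tag{4.8}$$
$$\delta(\mathcal E_0,\mathcal W^{k+1})\le\varrho\,\delta(\mathcal E_0,\mathcal W^k)^2\le\tfrac12\,\delta(\mathcal E_0,\mathcal W^k), \tag{4.9}$$
*and the Ritz values in $\mathcal W^k$ satisfy*
$$0\le\theta_j-\lambda_j\le L\,\delta(\mathcal E_0,\mathcal W^k)^2\le L\,\delta(\mathcal E_0,\mathcal W^k),\qquad j=1,\dots,p. \tag{4.10}$$
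*In particular, $\delta(\mathcal E_0,\mathcal W^k)\to0$ as $k\to\infty$.*

*Proof.* Suppose that $\mathcal W=\mathcal W^k$ has dimension $p$ and satisfies Assumption 4.1. Lemma 3.1 gives (4.10), and Proposition 4.3 shows that $\mathcal W^{k+1}$ is defined.

Let $\eta\in R^p$ be a unit vector and put $x=\sum_j\eta_j(u_j+z_j)$. The $u_j$ are orthonormal and $\sum_j|\eta_j|\le\sqrt p$, so Proposition 4.3 yields
$$\|x\|\ge1-2\sqrt p\,C\epsilon\ge\tfrac12,\qquad \delta(x,\mathcal E_0)\le\frac{4\sqrt p\,CL}{g}\,\epsilon^2=\tfrac12\varrho\epsilon^2 .$$
The first inequality shows that $\dim\mathcal W^{k+1}=p$. Together with Lemma A.1, the two inequalities give
$$\delta(\mathcal E_0,\mathcal W^{k+1})=\delta(\mathcal W^{k+1},\mathcal E_0)\le\varrho\epsilon^2\le\epsilon/2 .$$
Thus $\mathcal W^{k+1}$ also satisfies Assumption 4.1, and the theorem follows by induction. □

This contains Theorem 4.9 of [6], with $\chi=1/2$ and $C_\theta=L$ in the notation used there.

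## 5. Concluding remarks.

The two observations below are not needed for Theorem 4.4. In both, Assumption 4.1 holds and $T=S-\theta_jI$.

First, the same estimates show that the linear systems are uniformly well conditioned, as was proved in [6, Proposition 4.5]. Take any $z\in(B\mathcal W_j)^\perp$ and put $r=\delta(Tz,\mathcal W_j)$. We repeat the proof of Lemma 4.2 with $x=z$, now using
$$\delta(Tz,\mathcal E_0)\le\epsilon\|Tz\|+r,\qquad \sum_{i\notin J_j}(u_i,Tz)^2\le r^2 .$$
The right-hand sides of (4.2) and (4.4) increase by $2r/g$ and $r/\tilde\delta$ respectively, while (4.3) and (4.5) are unchanged. Chaining them gives $\|z\|\le C\epsilon\|z\|+Cr/L$. Since $C\epsilon\le1/2$,
$$\|Q_j(A-\theta_jB)z\|=\min_{v\in\mathcal W_j}\|B(Tz-v)\|\ge br\ge\frac{bL}{2C}\|z\| .$$

Second, when $B=I$ the convergence is at least cubic, the order known for the iterations studied in [1, 2]. For a unit vector $w\in\mathcal W$,
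$$\delta(Tw,\mathcal W)\le\delta(T\Pi w,\mathcal W)+\|T(w-\Pi w)\|\le2L\epsilon,$$
so $\|PT(I-P)\|=\|(I-P)TP\|\le2L\epsilon$. Let $P_j$ be the orthogonal projector onto $\mathcal W_j$. Here $z_j\perp\mathcal W_j$, so (2.1) gives $P_jTPz_j=0$, and
$$T(u_j+z_j)=P_jTz_j=P_jT(I-P)z_j .$$
Thus (4.6) improves by a factor $2\epsilon$. The proofs of Proposition 4.3 and Theorem 4.4 then give
$$\delta(\mathcal E_0,\mathcal W^{k+1})\le2\varrho\,\delta(\mathcal E_0,\mathcal W^k)^3 .$$

## Appendix A. The distance between subspaces of equal dimension.

The following fact is standard (see [7]).

**LEMMA A.1.** *If $\dim\mathcal V=\dim\mathcal W\ge1$, then $\delta(\mathcal V,\mathcal W)=\delta(\mathcal W,\mathcal V)$.*

*Proof.* Let the columns of $X$ and $Y$ be orthonormal bases of $\mathcal V$ and $\mathcal W$. Then
$$\delta(\mathcal V,\mathcal W)^2=1-\min_{\|\eta\|=1}\|Y^TX\eta\|^2 .$$
The square matrix $Y^TX$ and its transpose $X^TY$ have the same smallest singular value. □
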